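\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\gR}{\gamma_{\mathbf R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\blkdiag}{\operatorname{blkdiag}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Network Gain Certificates through the Cauchy--Schwarz Inequality
for Plug-and-Play Neural Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks of operators with prescribed local $\ell_2$ gains, as used
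in distributed neural control. Saccani, Massai and Ferrari-Trecate gave explicit
formulas for these gains under which a matrix inequality certifying the gain of
the network holds for all values of the trainable variables. They assume that
each component of the external input enters exactly one channel, with unit
weight, and that the readout matrix has orthogonal columns. Their proof of the
neighbor-based formulas uses two Schur complements and diagonal dominance. We
prove the same theorem, with the same hypotheses and constants, by applying the
Cauchy--Schwarz inequality to each input channel and adding the results. No
matrix is inverted or tested for definiteness. The same step, applied to norms,
proves their network-norm theorem. Their plug-and-play recertification theorem
follows, for transitions that alter the interconnection only at added or removed
links and subsystems. Finally, with modified constants, the argument extends the
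neighbor-based formulas on a fixed network to arbitrary input and readout
matrices.
\end{abstract}

\section{Introduction}

Controllers for power grids and robot teams are often assembled from local units
that communicate only with their neighbors. When these units are neural
networks, stability has to survive both training and the arrival or departure of
subsystems. For a pre-stabilized plant, the Internal Model Control (IMC)
architecture of~\cite{furieri} reduces this requirement to an $\ell_2$ bound on
an auxiliary operator. If that operator is itself a network, the task is to
choose local gains that imply a given overall gain.

Dissipativity theory provides a sufficient condition in the form of a matrix
inequality~\cite{arcak}. A \emph{free parametrization} solves this inequality in
closed form as a function of unconstrained variables, so that gradient descent
never leaves the feasible set. Massai et al.~\cite{massai} obtained one from the
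absolute row and column sums of the coupling matrix, for identity input and
readout matrices. Saccani et al.~\cite{saccani24} allowed channels with no
external input and readouts with orthogonal columns. Saccani, Massai and
Ferrari-Trecate~\cite{source} then gave the neighbor-based parametrization
considered here, a second one based on the spectral norm, and a procedure for
local recertification after plug-and-play (PnP) operations.

The proofs of the row-and-column-sum formulas in these three papers, which are
the only ones we know, all rest on Schur complements and Gershgorin's theorem.
In~\cite[App.~B]{source}, one diagonal block of the inequality is shown to be
positive definite and is eliminated. The resulting weight matrix is computed and
shown to be diagonal and positive. A second Schur complement then produces a
larger matrix, whose diagonal dominance is checked on three types of rows.

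Row and column sums can also be used directly. The Schur test~\cite{schur}
bounds an operator norm by applying the Cauchy--Schwarz inequality to each row
and summing. A version with a separate weight for every row and column underlies
the diagonal preconditioners of Pock and Chambolle~\cite{pock}, and a related
estimate for Gram matrices gives the Lipschitz layers of Prach and
Lampert~\cite{prach}. This technique is classical and we make no claim to it.
Our observation is that it applies to the network certificate as it stands, once
the external input is treated as one more term in each row, with weight
$\gR^{-2}$, where $\gR$ is the target gain.

\medskip\noindent\emph{Contributions.}
(i) We prove the neighbor-based theorem~\cite[Thm.~1]{source}, under its original
structural assumption on the input and readout matrices, from one scalar
inequality per channel.
(ii) Under their original hypotheses, we also prove the network-norm and PnP
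theorems~\cite[Thms.~2 and~3]{source}. The first follows from the same step. The
second is a consequence of~(i) by the bookkeeping already used in~\cite{source}.
(iii) For a fixed network, we remove the structural assumption from~(i) by
modifying the constants. Relaxing the condition on the input matrix was proposed
as future work in~\cite[Rem.~4]{saccani24}.

The statements of Theorems~\ref{thm:local}--\ref{thm:pnp} are due
to~\cite{source}. Our proofs use no result from that paper, and no tool beyond
the Cauchy--Schwarz and triangle inequalities.

Section~\ref{sec:setup} describes the network and the certificate.
Section~\ref{sec:main} states the three theorems and explains the argument.
Section~\ref{sec:general} treats general input and readout matrices, and
Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

\subsection*{Notation}
For a vector, $\|a\|$ is the Euclidean norm, and for a matrix, $\|A\|_2$ is the
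spectral norm. Sequences are written in bold, with
$\|\mathbf a\|^2=\sum_{t\ge0}\|a_t\|^2$. We use $\col$ for vertical stacking and
$\blkdiag$ for block-diagonal matrices. A maximum of nonnegative numbers over the
empty set is $0$.

\section{Interconnected operators and problem formulation}\label{sec:setup}

\subsection{Local operators and their interconnection}

Let $\cV=\{1,\dots,N\}$ be the vertices of an undirected graph, and let $\cN_i$
consist of $i$ and its neighbors. Vertex $i$ carries a causal state-space
operator $\mathbf R^{[i]}$ with state $\xi^{[i]}_t$, input
$v^{[i]}_t\in\R^{q_i}$ and output $z^{[i]}_t\in\R^{r_i}$. This operator is
determined by trainable parameters $\theta^{[i]}$ and a chosen gain
$\gamma^{[i]}>0$.

\begin{assumption}[Local gains]\label{ass:diss}
For all $i$, $\theta^{[i]}$ and $\gamma^{[i]}>0$, there is a function
$V^{[i]}\ge0$, vanishing at the origin, such that along all trajectories
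\begin{equation}\label{eq:diss}
V^{[i]}(\xi^{[i]}_{t+1})-V^{[i]}(\xi^{[i]}_t)
\le(\gamma^{[i]})^2\|v^{[i]}_t\|^2-\|z^{[i]}_t\|^2 .
\end{equation}
\end{assumption}

Recurrent equilibrium networks~\cite{revay} are one model class with this
property. The stacked signals $v_t\in\R^q$ and $z_t\in\R^r$ are linked to an
external input $\hat e_t\in\R^n$ (the IMC residual) and to the control
$u_t\in\R^m$ by
\begin{equation}\label{eq:inter}
v_t=M_{vz}z_t+M_{ve}\hat e_t,\qquad u_t=M_{uz}z_t .
\end{equation}
As in~\cite{source}, the interconnection is well posed, meaning that the states
and $\hat e_t$ determine $(v_t,z_t,u_t)$ uniquely. It is also
\emph{graph-compatible}: block $(i,i')$ of each of the three matrices is zero
unless $i'\in\cN_i$.

\begin{assumption}[Input and readout structure]\label{ass:struct}
Up to a permutation of its rows, $M_{ve}$ equals $\col(I_n,0)$. Moreover,
$M_{uz}^\top M_{uz}=\diag(h_1,\dots,h_r)$.
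\end{assumption}

\subsection{The network gain certificate}

Fix a target gain $\gR>0$. Given multipliers $\alpha^{[i]}\ge0$, put
$c^{[i]}:=\alpha^{[i]}(\gamma^{[i]})^2$,
$\Pi_v:=\blkdiag_i(c^{[i]}I_{q_i})$ and
$\Pi_z:=\blkdiag_i(\alpha^{[i]}I_{r_i})$. The \emph{network gain certificate}
of~\cite{source} is
\begin{equation}\label{eq:lmi}
G^\top QG\preceq0,\qquad
G:=\begin{bmatrix}M_{vz}&M_{ve}\\ I&0\\ 0&I\\ M_{uz}&0\end{bmatrix},\qquad
Q:=\blkdiag(\Pi_v,-\Pi_z,-\gR^2I_n,I_m).
\end{equation}
For $z\in\R^r$ and $e\in\R^n$, write $v:=M_{vz}z+M_{ve}e$. Then
$G\col(z,e)=\col(v,z,e,M_{uz}z)$, so~\eqref{eq:lmi} says precisely that
\begin{equation}\label{eq:cert}
\sum_{i}c^{[i]}\|v^{[i]}\|^2+\|M_{uz}z\|^2
\le\sum_i\alpha^{[i]}\|z^{[i]}\|^2+\gR^2\|e\|^2
\qquad\text{for all }z,e .
\end{equation}
We work only with this form. Its role is explained by a standard
fact~\cite{arcak}, whose proof is recalled in Appendix~\ref{app:gain}.

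\begin{proposition}\label{prop:gain}
Under Assumption~\ref{ass:diss} and~\eqref{eq:lmi}, the interconnection satisfies
\[
\|\mathbf u\|\le\gR\|\hat{\mathbf e}\|
+\Big(\sum_i\alpha^{[i]}V^{[i]}(\xi^{[i]}_0)\Big)^{1/2}.
\]
\end{proposition}

The problem is therefore to generate pairs $(\alpha^{[i]},\gamma^{[i]})$
satisfying~\eqref{eq:cert} from unconstrained variables.

\section{Free parametrizations of the certificate}\label{sec:main}

Write $M_{vz}=(m_{kj})$. The index $k$ always refers to an input channel and $j$
to an output channel. Let $\cJ_{v_i}$ and $\cJ_{z_i}$ be the input and output
channels of subsystem $i$. Set $\delta_k:=1$ if row $k$ of $M_{ve}$ is nonzero
and $\delta_k:=0$ otherwise, and let
\[
\cJ^s_{v_i}:=\{k\in\cJ_{v_i}:\delta_k=s\}\quad(s=0,1),\qquad
\bar h_i:=\max_{j\in\cJ_{z_i}}h_j .
\]

\subsection{Neighbor-based parametrization}

The coupling at subsystem $i$ is measured by
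\[
\rho_z^{[i]}:=\max_{j\in\cJ_{z_i}}\sum_k|m_{kj}|,\qquad
\rho_{v,s}^{[i]}:=\max_{k\in\cJ^s_{v_i}}\sum_j|m_{kj}|\quad(s=0,1).
\]
Let $\cB_i$ be the set, with at most two elements, consisting of
\begin{equation}\label{eq:B}
\frac{\gR^2}{1+\rho_{v,1}^{[i]}\gR^2}=\frac{1}{\rho_{v,1}^{[i]}+\gR^{-2}}
\quad\text{if }\cJ^1_{v_i}\ne\emptyset,
\qquad\text{and}\qquad
\frac1{\rho_{v,0}^{[i]}}\quad\text{if }\rho_{v,0}^{[i]}>0 .
\end{equation}
Put $\bar c^{[i]}:=\min\cB_i$. If $\cB_i$ is empty, put
$\bar c^{[i]}:=\bar c^{[i]}_0$, an arbitrary positive constant chosen once and
for all.

\begin{theorem}[{\cite[Thm.~1]{source}}]\label{thm:local}
Let Assumptions~\ref{ass:diss} and~\ref{ass:struct} hold, and let
$\gR,\varepsilon>0$. For arbitrary
$\eta^{[i]}=(\eta^{[i]}_\alpha,\eta^{[i]}_c)\in\R^2$, $i\in\cV$, the values
\begin{equation}\label{eq:param}
\alpha^{[i]}=\bar h_i+\rho_z^{[i]}+(\eta_\alpha^{[i]})^2+\varepsilon,\qquad
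c^{[i]}=\frac{\bar c^{[i]}}{1+\exp(-\eta^{[i]}_c)},\qquad
\gamma^{[i]}=\sqrt{c^{[i]}/\alpha^{[i]}}
\end{equation}
satisfy the certificate~\eqref{eq:lmi}.
\end{theorem}

Appendix~\ref{app:local} contains the proof. With $d:=M_{ve}e$, its one
substantive step is the Cauchy--Schwarz estimate
\[
v_k^2\le\Big(\sum_j|m_{kj}|+\delta_k\gR^{-2}\Big)
\Big(\sum_j|m_{kj}|z_j^2+\gR^2d_k^2\Big).
\]
The bounds in~\eqref{eq:B} make $c^{[i]}$ times the first factor at most $1$.
Summing the second factor over $k$ produces the column sums, which are absorbed
by $\alpha^{[i]}$. Both constants in~\eqref{eq:param} can thus be read off from
this estimate.

\medskip\noindent\emph{Illustrative example.}
The two-subsystem example of~\cite{source} has $\gR=1$, $u=z$,
$v_1=0.6z_1+0.4z_2+e_1$ and $v_2=0.2z_1-0.3z_2+e_2$. The two channel estimates
are
\[
\tfrac12v_1^2\le0.6z_1^2+0.4z_2^2+e_1^2,\qquad
\tfrac23v_2^2\le0.2z_1^2+0.3z_2^2+e_2^2 .
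\]
Adding them to $\|u\|^2=z_1^2+z_2^2$ gives
\[
\tfrac12v_1^2+\tfrac23v_2^2+\|u\|^2\le1.8z_1^2+1.7z_2^2+\|e\|^2 .
\]
This is~\eqref{eq:cert} at the limiting values of~\eqref{eq:param}, namely
$\bar c^{[i]}=\tfrac12,\tfrac23$ and $\bar h_i+\rho_z^{[i]}=1.8,1.7$.

\subsection{Network-norm parametrization}

When a bound on $\|M_{vz}\|_2$ is available, the whole vector $v$ can be treated
as a single channel.

\begin{theorem}[{\cite[Thm.~2]{source}}]\label{thm:norm}
Let Assumptions~\ref{ass:diss} and~\ref{ass:struct} hold, and let
$\gR,\varepsilon>0$ and $\widehat\kappa\ge\|M_{vz}\|_2^2$. For arbitrary real
numbers $\eta_{\rm net}$ and $\eta^{[i]}_\alpha$, $i\in\cV$, put
\[
c=\frac{\gR^2}{1+\exp(-\eta_{\rm net})},\qquad
\tau=\frac{c\gR^2}{\gR^2-c}.
\]
Then $\alpha^{[i]}=\bar h_i+\tau\widehat\kappa+(\eta_\alpha^{[i]})^2+\varepsilon$
and $\gamma^{[i]}=\sqrt{c/\alpha^{[i]}}$ satisfy the certificate~\eqref{eq:lmi}.
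\end{theorem}

The proof, in Appendix~\ref{app:norm}, rests on the identity
$c^{-1}=\tau^{-1}+\gR^{-2}$, which plays the part of~\eqref{eq:B}.

\subsection{PnP recertification}\label{sec:pnp}

Suppose that subsystems are added or removed, and mark post-change objects by
the superscript $+$. The local controller of subsystem $i$ consists of three
parts: the plant model $\mathbf F^{[i]}$ from which it computes
$\hat e^{[i]}$, the operator $\mathbf R^{[i]}$, and block row $i$ of the three
matrices in~\eqref{eq:inter}. The \emph{PnP update constraints}
of~\cite{source} require this controller to be unchanged for every subsystem in
$\cV^+$ outside
\[
\cA:=(\cV^+\setminus\cV)\cup
\{i\in\cV\cap\cV^+:\cN_i^+\ne\cN_i\ \text{or}\
\mathbf F^{+[i]}\not\equiv\mathbf F^{[i]}\}.
\]
We use the same transition model as~\cite{source}. Both interconnections are
graph-compatible, the blocks of $M_{ve}$ and $M_{uz}$ between surviving
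subsystems are preserved, and $M_{vz}$ changes only by gaining or losing the
blocks of added or removed links. Define
\[
\cI:=(\cV^+\setminus\cV)\cup
\big\{i\in\cV\cap\cV^+:
(\bar h_i^++\rho_z^{+[i]},\,\bar c^{+[i]})\ne
(\bar h_i+\rho_z^{[i]},\,\bar c^{[i]})\big\}.
\]
The recertification procedure is as follows. Surviving subsystems keep
$\theta^{[i]}$, and new ones choose it freely. Each $i\in\cI$ picks any
$\eta^{+[i]}\in\R^2$ and evaluates~\eqref{eq:param} with the post-change data.
Every other subsystem keeps $\eta^{[i]}$, $\alpha^{[i]}$, $\gamma^{[i]}$ and its
operator $\mathbf R^{[i]}$.

\begin{theorem}[{\cite[Thm.~3]{source}}]\label{thm:pnp}
Consider a transition as above, with Assumptions~\ref{ass:diss}
and~\ref{ass:struct} valid on both sides of it and with fixed
$\gR,\varepsilon>0$. If the pre-change values are given by~\eqref{eq:param}, then
the recertified network satisfies~\eqref{eq:lmi} with the same $\gR$. Moreover,
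$\cI\subseteq\cA$ and the PnP update constraints are met.
\end{theorem}

No further estimate is needed; see Appendix~\ref{app:pnp}.

\section{General input and readout matrices}\label{sec:general}

The channel estimate does not require $M_{ve}$ to be a coordinate injection. For
arbitrary $M_{ve}=(b_{kl})$ and $M_{uz}$, let $\sigma_l:=\sum_k|b_{kl}|$ and
redefine
\begin{equation}\label{eq:gen}
\begin{gathered}
\delta_k:=\sum_l|b_{kl}|\sigma_l,\qquad
h_j:=\sum_{j'}\big|(M_{uz}^\top M_{uz})_{jj'}\big|,\qquad
\bar h_i:=\max_{j\in\cJ_{z_i}}h_j,\\
\bar c^{[i]}:=\Big(\max_{k\in\cJ_{v_i}}
\Big(\sum_j|m_{kj}|+\delta_k\gR^{-2}\Big)\Big)^{-1},
\end{gathered}
\end{equation}
with $\bar c^{[i]}:=\bar c_0^{[i]}$ if the last maximum is zero. Under
Assumption~\ref{ass:struct} every $\sigma_l$ equals $1$, and these definitions
reduce to the earlier ones.

\begin{proposition}\label{prop:general}
Let $\gR,\varepsilon>0$, and let $M_{vz}$, $M_{ve}$ and $M_{uz}$ be any real
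matrices of the dimensions in~\eqref{eq:inter}. With the
constants~\eqref{eq:gen}, the values~\eqref{eq:param} satisfy~\eqref{eq:lmi} for
all $\eta^{[i]}\in\R^2$.
\end{proposition}

The proof is in Appendix~\ref{app:general}. The result covers, for example, a
residual component that is sent to several subsystems. The new $\delta_k$ and
$h_j$ can depend on data two hops away, so we do not claim that
Theorem~\ref{thm:pnp} holds in this generality.

\section{Conclusions}\label{sec:concl}

The neighbor-based certificate of~\cite{source} is a sum of Cauchy--Schwarz
inequalities, one for each input channel. Row sums bound the admissible values of
$c^{[i]}$ from above, and column sums bound the multipliers $\alpha^{[i]}$ from
below. This view replaces the Schur complements and the diagonal-dominance check,
also yields the network-norm certificate, and shows how to handle general input
and readout matrices on a fixed network.

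\appendix

\section{Proof of Proposition~\ref{prop:gain}}\label{app:gain}

Let $W_t:=\sum_i\alpha^{[i]}V^{[i]}(\xi_t^{[i]})\ge0$. The sum of the
inequalities~\eqref{eq:diss} with weights $\alpha^{[i]}$, combined
with~\eqref{eq:cert} at $(z_t,\hat e_t)$, gives
$W_{t+1}-W_t\le\gR^2\|\hat e_t\|^2-\|u_t\|^2$. Hence
$\sum_{t\le T}\|u_t\|^2\le\gR^2\|\hat{\mathbf e}\|^2+W_0$ for every $T$. Let
$T\to\infty$ and take square roots. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Fix $z$ and $e$, and put $d:=M_{ve}e$. Then $d_k=\delta_kd_k$, and
$\|d\|=\|e\|$ by Assumption~\ref{ass:struct}. For $k\in\cJ_{v_i}$, the
Cauchy--Schwarz inequality gives
\[
v_k^2=\Big(\sum_jm_{kj}z_j+\delta_kd_k\Big)^2
\le\Big(\sum_j|m_{kj}|+\delta_k\gR^{-2}\Big)
\Big(\sum_j|m_{kj}|z_j^2+\gR^2d_k^2\Big).
\]
The first factor is at most $\rho^{[i]}_{v,1}+\gR^{-2}$ if $\delta_k=1$, and at
most $\rho^{[i]}_{v,0}$ if $\delta_k=0$. By~\eqref{eq:B} and
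$0<c^{[i]}<\bar c^{[i]}$, its product with $c^{[i]}$ is at most $1$ in both
cases. Thus
\[
c^{[i]}v_k^2\le\sum_j|m_{kj}|z_j^2+\gR^2d_k^2 .
\]
Sum over all channels $k$ and add $\|M_{uz}z\|^2=\sum_jh_jz_j^2$ to obtain
\begin{equation}\label{eq:sum}
\sum_ic^{[i]}\|v^{[i]}\|^2+\|M_{uz}z\|^2
\le\sum_j\Big(h_j+\sum_k|m_{kj}|\Big)z_j^2+\gR^2\|e\|^2 .
\end{equation}
For $j\in\cJ_{z_i}$, the coefficient of $z_j^2$ on the right is at most
$\bar h_i+\rho_z^{[i]}\le\alpha^{[i]}$. This proves~\eqref{eq:cert}.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:norm}}\label{app:norm}

Here $c^{[i]}=c\in(0,\gR^2)$ for all $i$, so $\tau>0$ and
$\tau^{-1}+\gR^{-2}=c^{-1}$. Since $\|M_{ve}e\|=\|e\|$, the triangle and
Cauchy--Schwarz inequalities give
\[
\|v\|^2\le\big(\sqrt{\widehat\kappa}\,\|z\|+\|e\|\big)^2
\le(\tau^{-1}+\gR^{-2})\big(\tau\widehat\kappa\|z\|^2+\gR^2\|e\|^2\big).
\]
Multiply by $c$ and add $\|M_{uz}z\|^2\le\sum_i\bar h_i\|z^{[i]}\|^2$. As
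$\bar h_i+\tau\widehat\kappa\le\alpha^{[i]}$, we obtain~\eqref{eq:cert}.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:pnp}}\label{app:pnp}

The formulas~\eqref{eq:param} see the interconnection only through the pair
$(\bar h_i+\rho_z^{[i]},\bar c^{[i]})$, which is unchanged for $i\notin\cI$. So
after recertification every subsystem, in $\cI$ or not, uses~\eqref{eq:param}
with the post-change data. Theorem~\ref{thm:local} then gives~\eqref{eq:lmi}.

Now let $i\in\cV^+\setminus\cA$. Since $\cN_i^+=\cN_i$, all neighbors of $i$
survive and no link at $i$ is added or removed. By graph compatibility and the
transition model, the nonzero blocks in block row $i$ and block column $i$ of the
three matrices are unchanged. These blocks determine the pair above, because
$h_j$ is the squared norm of column $j$ of $M_{uz}$ and $\bar c_0^{[i]}$ is
fixed. Hence $i\notin\cI$, and $\mathbf R^{[i]}$ is kept. As
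$\mathbf F^{+[i]}\equiv\mathbf F^{[i]}$, all three parts of the local controller
are unchanged. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:general}}\label{app:general}

Columns of $M_{ve}$ with $\sigma_l=0$ vanish, so we omit them from the sums. By
the Cauchy--Schwarz inequality,
\[
v_k^2=\Big(\sum_jm_{kj}z_j+\sum_lb_{kl}e_l\Big)^2
\le\Big(\sum_j|m_{kj}|+\gR^{-2}\sum_l|b_{kl}|\sigma_l\Big)
\Big(\sum_j|m_{kj}|z_j^2+\gR^2\sum_l\frac{|b_{kl}|}{\sigma_l}e_l^2\Big).
\]
For $k\in\cJ_{v_i}$, the product of the first factor with $c^{[i]}$ is at most
$1$, by~\eqref{eq:gen}. Summing over $k$ and using $\sum_k|b_{kl}|=\sigma_l$
gives
\[
\sum_ic^{[i]}\|v^{[i]}\|^2\le\sum_j\Big(\sum_k|m_{kj}|\Big)z_j^2+\gR^2\|e\|^2 .
\]
For the readout, let $H:=M_{uz}^\top M_{uz}$. As in the proof
of~\cite[Thm.~1]{prach},
\[
\|M_{uz}z\|^2=\sum_{j,j'}H_{jj'}z_jz_{j'}
\le\sum_{j,j'}|H_{jj'}|\,\frac{z_j^2+z_{j'}^2}{2}=\sum_jh_jz_j^2 .
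\]
Adding the last two inequalities gives~\eqref{eq:sum}, and~\eqref{eq:cert}
follows as in Appendix~\ref{app:local}. \hfill$\blacksquare$

\end{document}
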